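\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Rfb}{R_{\mathrm{fb}}}
\newcommand{\Cfb}{C_{\mathrm{fb}}}
\newcommand{\Rsat}{R_{\mathrm{sat}}}

\title{\Large\bfseries The Chernoff Bottleneck with Feedback\\
Saturates Below 0.27 Bits per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
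\maketitle

\begin{abstract}
The Chernoff bottleneck of Tang and Han compresses each of $n$ samples with one fixed encoder, under a mutual information constraint, in order to test a binary hypothesis. It attains the uncompressed error exponent $C_X$ only from rate $H(V)$ on, where $H(V)$ is the entropy of the likelihood ratio and can be arbitrarily large. We determine how far this rate falls when the samples are still encoded one at a time, but each encoder may depend on the earlier outputs and the rate is the average $I(U^n;X^n)/n$. For every finite source with full support and every prior, we give a single-letter formula for the least rate that attains an exponent $E\le C_X$. The full exponent never needs more than $1/(2e)$ nats ($0.266$ bits) per sample, or more than a quarter of a bit for equal priors. Over symmetric sources, the worst case is exactly $(8\log 2-3)/16$ nats, about $0.2295$ bits, and no interactive protocol brings it below $\frac12\log\frac43$ nats, about $0.2075$ bits. The upper bounds rest on a sharp inequality, proved with an encoder built from a stable law: an encoder that spends $R$ nats under $P$ can keep a relative entropy at least as large as the R\'enyi divergence $\KL_{1-e^{-2R}}(P\|Q)$.

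\textbf{Keywords:} Chernoff information; information bottleneck; feedback; R\'enyi divergence; rate--distortion theory; stable distributions
\end{abstract}

\section{Introduction}

A representation that feeds a binary test can be judged by the speed at which the error of the test decays. Tang and Han \cite{TH} turned this criterion into a variant of the information bottleneck \cite{TPB}. Samples $X_1,\dots,X_n$, i.i.d.\ given a hypothesis $Y\in\{0,1\}$, pass separately through one encoder $K=K_{U|X}$, and the best error exponent at rate $R$ is
\[
C(R)=\max_K\ C(P_{U|0},P_{U|1})\quad\text{s.t.}\quad I(U;X)\le R,
\]
where $C(\cdot,\cdot)$ is the Chernoff information \cite{Ch}. Their Theorem~3.5 states that $C(R)$ increases strictly on $[0,H(V)]$ and equals the uncompressed exponent $C_X$ afterwards, where $V$ indexes the value of the likelihood ratio of $X$. The price of the full exponent is thus unbounded over sources. They also show that $C(R)$ need not be concave.

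The threshold $H(V)$ is exact for a fixed encoder, so it can only be lowered by giving the encoders more freedom. Joint encoding of all samples gives too much, since one bit then carries the decision. We keep the encoding sample by sample and let the $t$-th encoder depend on the outputs $U_1,\dots,U_{t-1}$ already released. The rate becomes
\[
\frac1n I(U^n;X^n)=\frac1n\sum_{t=1}^n I(U_t;X_t\,|\,U^{t-1}),
\]
in which each term is the rate of \cite{TH} with the prior replaced by the current posterior, averaged over the past outputs.

The classical results on feedback suggest that nothing is gained. With a fixed message alphabet, feedback does not improve the Bayesian exponent of binary decentralized detection when the fusion center keeps all messages \cite{Tay}, and adaptive inputs do not improve the Chernoff exponent for discriminating two channels \cite{Hay}. Those constraints hold on every history, whereas mutual information is an average. We find that under this average the threshold $H(V)$ collapses to an absolute constant. Our results, all for finite sources with full support, are the following.

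\begin{enumerate}[label=(\roman*)]
\item \textit{Divergence retained at a given rate.} For every $R>0$, some encoder with mutual information at most $R$ under $P$ keeps a relative entropy of at least $\KL_{1-e^{-2R}}(P\|Q)$. The order $1-e^{-2R}$ is the best possible for every $R$ (Theorem~\ref{thm:renyi}).

\item \textit{The exact trade-off.} We determine the least rate $\Rfb(E)$ at which feedback attains each exponent $E\le C_X$, for every prior (Theorem~\ref{thm:exact}). The resulting curve of exponent against rate is concave (Corollary~\ref{cor:concave}).

\item \textit{A universal saturation rate.} The rate $\Rfb(C_X)$ is at most $1/(2e)$ nats for every prior, and at most $\frac14\log2$ nats for equal priors (Theorem~\ref{thm:universal}). In the i.i.d.\ model of the 20 Newsgroups experiment of \cite{TH}, for instance, $0.174$ nats per word give the whole exponent. The fixed encoder computed there keeps $47\%$ of it at $0.25$ nats.

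\item \textit{Lower bounds.} For every prior, the supremum of $\Rfb(C_X)$ over symmetric sources is exactly
\begin{equation}\label{eq:Rstar}
R^\star=\frac{8\log2-3}{16}=0.15907\ldots\ \text{nats}\approx0.2295\ \text{bits}
\end{equation}
(Theorem~\ref{thm:sharp}). Protocols with any number of rounds still need $\frac12\log\frac43$ nats in the worst case (Theorem~\ref{thm:interactive}).
\end{enumerate}
We do not determine the exact supremum over asymmetric sources. For equal priors, (iii) and (iv) place the supremum over all sources between $0.229$ and $0.25$ bits.

The work closest to (i) is that of \.Inan, Kayaalp, Sayed and Telatar \cite{IKST}, who study the largest relative entropy that survives at rate $R$ under one hypothesis, for the Stein exponent without feedback. They identify it as a rate--distortion problem, give a Shannon-type lower bound on the rate, and bound the loss of relative entropy by the variance of the log-likelihood ratio divided by $e^{2R}-1$. We use their variational form. What we need in addition is a bound that compares with the Chernoff information at low rates, uniformly over sources. Our scheme also borrows two old ideas: a time-varying boundary for the log-likelihood ratio \cite{And}, and an expensive fallback that is used too rarely to affect the average cost \cite{YI}. Expected-rate constraints are known to help in other distributed tests as well \cite{SW}.

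Section~\ref{sec:setup} sets up the model. Section~\ref{sec:renyi} proves the R\'enyi inequality, Section~\ref{sec:exact} the exact trade-off, and Section~\ref{sec:sat} the bounds on the saturation rate. Section~\ref{sec:conclusion} concludes, and the appendices hold the standard facts and the proofs of the lemmas.

\section{Problem Setup}\label{sec:setup}

A \emph{source} is a pair $P_0\ne P_1$ of strictly positive distributions on a finite set $\X$. The hypothesis $Y$ has prior $\pi_0,\pi_1>0$, and given $Y=y$ the samples $X_1,X_2,\dots$ are i.i.d.\ with law $P_y$. We write $\PP_y$ and $\E_y$ for probability and expectation given $Y=y$, and set $\bar y=1-y$ and $\gamma=\max_x|\log(P_1(x)/P_0(x))|$. Information is measured in nats unless bits are named.

For $s\in[0,1]$, let
\[
\Lambda_y(s)=-\log\sum_xP_y(x)^{1-s}P_{\bar y}(x)^s .
\]
This function is smooth and strictly concave, vanishes at $0$ and $1$, and satisfies $\Lambda_0(s)=\Lambda_1(1-s)$. Its maximum is $C_X$, attained at a point $s_y^*\in(0,1)$, and $s_0^*+s_1^*=1$. The source is \emph{symmetric} if $\Lambda_0=\Lambda_1$, as happens when a permutation of $\X$ exchanges $P_0$ and $P_1$. The R\'enyi divergence of order $1-s$ is
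\[
d_y(s)=\Lambda_y(s)/s=\KL_{1-s}(P_y\|P_{\bar y}),\qquad 0<s\le1 .
\]
It decreases strictly from $D_y^X=\KL(P_y\|P_{\bar y})$ at $s=0^+$ to $0$ at $s=1$. In particular, $C_X/s_y^*<D_y^X$.

An \emph{encoder} $K$ is a channel from $\X$ to a finite set. Let $I_y(K)$ be its mutual information under the input law $P_y$, and let $D_y(K)=\KL(P_yK\|P_{\bar y}K)\in[0,D^X_y]$. With $W=P_{\bar y}(X)/P_y(X)$, the likelihood ratio of the output $U$ is $\E_y[W|U]$, so
\begin{equation}\label{eq:DK}
D_y(K)=-\E_y\log\E_y[W|U].
\end{equation}
Define
\begin{equation}\label{eq:r}
r_y(\delta)=\inf\{I_y(K):D_y(K)\ge\delta\},\qquad 0\le\delta\le D_y^X .
\end{equation}

In a \emph{feedback scheme} of length $n$, the output $U_t$ is obtained by passing $X_t$ through an encoder $K_t$ that is a function of $U^{t-1}$. Let $P_e$ be the error probability of the MAP estimate of $Y$ from $U^n$. A sequence of schemes, one for each $n$, \emph{attains} the exponent $E$ if $\liminf_n(-\frac1n\log P_e)\ge E$. By Chernoff's theorem and data processing, no $E>C_X$ is attained.

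\begin{problem}
For $0\le E\le C_X$, find the infimum $\Rfb(E)$ of $\limsup_n\frac1nI(U^n;X^n)$ over all sequences of feedback schemes that attain $E$.
\end{problem}

We call $\Rsat=\Rfb(C_X)$ the \emph{saturation rate}, and write $\Cfb(R)=\sup\{E\le C_X:\Rfb(E)\le R\}$.

Two identities are used throughout. The chain $Y\leftrightarrow X^n\leftrightarrow U^n$ is Markov, and $X_t$ is independent of $U^{t-1}$ given $Y$, so the chain rule gives
\begin{equation}\label{eq:chain}
I(U^n;X^n)=I(U^n;Y)+\sum_y\pi_y\sum_{t=1}^n\E_yI_y(K_t),\qquad 0\le I(U^n;Y)\le\log2 .
\end{equation}
Also, the log-likelihood ratio $S_t^y=\log\big(\PP_y(U^t)/\PP_{\bar y}(U^t)\big)$ has increments in $[-\gamma,\gamma]$, and
\begin{equation}\label{eq:drift}
\E_y[S^y_t-S^y_{t-1}\,|\,U^{t-1}]=D_y(K_t).
\end{equation}

\begin{remark}[Comparison with a fixed encoder]
Let $I_K(U;X)$ be the rate of \cite{TH}, computed under $\pi_0P_0+\pi_1P_1$. If $K_t=K$ for all $t$, then $I(U^n;X^n)\le nI_K(U;X)$, so $\Cfb(R)\ge C(R)$. By \eqref{eq:chain}, also $I(U^n;X^n)\ge n(I_K(U;X)-\log2)$. A fixed encoder that attains $C_X$ therefore costs at least $H(V)-\log2$ by our measure too.
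\end{remark}

\section{Divergence Retained at a Given Rate}\label{sec:renyi}

We begin with the function $r_y$ in \eqref{eq:r}. When one hypothesis $y$ is fixed, we drop it from $r_y$, $d_y$, $\Lambda_y$, $s^*_y$ and similar symbols. We write $r'$ for the right derivative of $r$.

\begin{lemma}[Shape of $r$]\label{lem:shape}
The function $r$ is finite, nondecreasing and convex, with $r(0)=0$. There is a measure $\nu$ on $[0,D^X)$ such that
\begin{equation}\label{eq:nu}
r(\delta)\ge\int(\delta-\zeta)^+\,\nu(\dd\zeta),\qquad0\le\delta\le D^X,
\end{equation}
with equality for $\delta<D^X$.
\end{lemma}
\begin{proof} Appendix~\ref{app:shape}. \end{proof}

Let $g(z)=\log\Gamma(1+z)+z-z\log z$ for $z>0$, and $g(0)=0$.

\begin{lemma}[Stable encoder]\label{lem:stable}
Let $0\le\delta<D^X$ and $\beta=r'(\delta)$. For every $s\in(0,1]$,
\begin{equation}\label{eq:key}
r(\delta)\le g(\beta/s)-g(\beta)+\beta\big(\delta-d(s)\big).
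\end{equation}
\end{lemma}
\begin{proof} Appendix~\ref{app:stable}. \end{proof}

The idea behind \eqref{eq:key} is that $w\mapsto e^{-cw^s}$ is the Laplace transform of a stable law. Tilting this law by the likelihood ratio $W$ gives an encoder whose normalizing constant involves only $W^s$, and the mean of $W^s$ is $e^{-\Lambda(s)}$.

\begin{lemma}[Growth of $g$]\label{lem:g}
For $\beta\ge0$ and $s\in(0,1)$, we have $g(\beta/s)-g(\beta)<\frac12\log\frac1s$. If $a\ge1$ and $\beta/s\le a$, then
\[
g(\beta/s)-g(\beta)\le\frac{3a}{6a+1}\log\frac1s .
\]
\end{lemma}
\begin{proof} Appendix~\ref{app:g}. \end{proof}

The following sources are extremal for all the lower bounds in this paper.

\begin{example}[Weak Gaussian sources]\label{ex:gauss}
Let $G$ be standard normal. Fix a partition of $\mathbb R$ into finitely many intervals, at least two, that is symmetric up to endpoints. Let $Z$ be the conditional mean of $G$ given its interval, let $P$ be the law of $Z$, and let $v=\E Z^2$. Fine partitions make $v$ arbitrarily close to $1$. For small $\epsilon>0$, define the symmetric source
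\[
P_1(z)=P(z)(1+\epsilon z),\qquad P_0(z)=P(z)(1-\epsilon z).
\]
As $\epsilon\to0$, for both values of $y$,
\begin{equation}\label{eq:gaussL}
\Lambda_y(s)=2\epsilon^2v\,s(1-s)+O(\epsilon^3)\quad\text{uniformly in }s\in[0,1],
\end{equation}
and whenever $\delta_\epsilon/(2\epsilon^2)\to\rho\in[0,v)$,
\begin{equation}\label{eq:gaussr}
\liminf_{\epsilon\to0}r_y(\delta_\epsilon)\ge-\tfrac12\log(1-\rho).
\end{equation}
\end{example}
\begin{proof} Appendix~\ref{app:gauss}. \end{proof}

\begin{theorem}[R\'enyi inequality]\label{thm:renyi}
For every source, every $y$ and every $s\in(0,1)$,
\begin{equation}\label{eq:renyi}
r_y\big(d_y(s)\big)<\tfrac12\log\tfrac1s .
\end{equation}
Hence for every $R>0$ there is an encoder with
\[
I_y(K)\le R,\qquad D_y(K)\ge\KL_{1-e^{-2R}}(P_y\|P_{\bar y}).
\]
For no $R>0$ does this hold for all sources with a larger order in place of $1-e^{-2R}$.
\end{theorem}

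\begin{proof}
Take $\delta=d(s)$ in Lemma~\ref{lem:stable} and apply Lemma~\ref{lem:g} to obtain \eqref{eq:renyi}. Since the inequality is strict, the choice $s=e^{-2R}$ yields the encoder.

Now let $1-e^{-2R}<\alpha<1$. In Example~\ref{ex:gauss}, $d(1-\alpha)/(2\epsilon^2)\to v\alpha$, so $\liminf r(d(1-\alpha))\ge-\frac12\log(1-v\alpha)$. This exceeds $R$ when $v$ is close to $1$. Orders $\alpha\ge1$ fail as well, because the R\'enyi divergence is nondecreasing in its order.
\end{proof}

\section{The Exact Trade-off with Feedback}\label{sec:exact}

Fix $0<E\le C_X$. Let $\sigma_y\in[s_y^*,1)$ solve $\Lambda_y(\sigma_y)=E$, and define the \emph{boundary}
\begin{equation}\label{eq:L}
L_y(\tau)=\min_{\sigma_y\le s\le1}\frac{E-(1-\tau)\Lambda_y(s)}{s},\qquad0\le\tau\le1 .
\end{equation}
Suppose that the log-likelihood ratio in favor of $y$ stands at $nL_y(\tau)$ after $\tau n$ samples. By the Chernoff bound, revealing the remaining samples uncompressed then secures the exponent $E$. The optimal scheme spends just enough rate to stay above this boundary, and stops compressing when it falls below. Put
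\[
A(s)=\Lambda(s)-s\Lambda'(s)=-s^2d'(s).
\]
This function increases strictly, and $A(s^*)=C_X$.

\begin{lemma}[The boundary]\label{lem:boundary}
\begin{enumerate}[label=(\roman*)]
\item The minimizer $s(\tau)$ in \eqref{eq:L} is unique. For $\sigma\le s<1$, we have $s(\tau)\le s$ if and only if $\tau\le1-E/A(s)$.
\item $L$ is concave, $L(0)=0$, $L(1)=E$, and $L'(\tau)=d(s(\tau))\in[0,C_X/s^*]$ for almost every $\tau$.
\item For $s\in(0,1]$,
\[
\int_0^1\big(L'(\tau)-d(s)\big)^+\dd\tau=
\begin{cases}(E-\Lambda(s))^+/s,&s\ge s^*,\\0,&s<s^*.\end{cases}
\]
\end{enumerate}
\end{lemma}
\begin{proof} Appendix~\ref{app:boundary}. \end{proof}

\begin{lemma}[Necessary drift]\label{lem:drift}
If a sequence of feedback schemes attains $E$, then for each $y$ and each $s\in[s_y^*,1]$,
\[
\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\E_y\big(D_y(K_t)-d_y(s)\big)^+\ge\frac{(E-\Lambda_y(s))^+}{s}.
\]
\end{lemma}
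\begin{proof} Appendix~\ref{app:drift}. \end{proof}

\begin{theorem}[Exact trade-off]\label{thm:exact}
For every source, every prior and every $0<E\le C_X$,
\begin{equation}\label{eq:exact}
\Rfb(E)=\sum_y\pi_yJ_y(E),\qquad\text{where}\quad J_y(E)=\int_0^1r_y\big(L_y'(\tau)\big)\,\dd\tau .
\end{equation}
This rate is achieved by schemes with $P_e\le(2n+1)e^{C_X-nE}$ in which each encoder depends only on the time and the current log-likelihood ratio.
\end{theorem}

\begin{proof}
\textit{Converse.} Let a sequence of schemes attain $E$, and fix $y$. Every $\zeta\in[0,D^X)$ equals $d(s)$ for exactly one $s\in(0,1]$. Lemma~\ref{lem:drift} and Lemma~\ref{lem:boundary}(iii) therefore give
\[
\liminf_n\frac1n\sum_t\E_y(D_y(K_t)-\zeta)^+\ge\int_0^1(L'(\tau)-\zeta)^+\dd\tau
\]
for all such $\zeta$. Integrate against the measure $\nu$ of Lemma~\ref{lem:shape}. By $I_y(K_t)\ge r(D_y(K_t))$, \eqref{eq:nu} and Fatou's lemma,
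\begin{equation}\label{eq:Jnu}
\liminf_n\frac1n\sum_t\E_yI_y(K_t)\ge\int\!\!\int_0^1(L'(\tau)-\zeta)^+\,\dd\tau\,\nu(\dd\zeta)=J_y(E),
\end{equation}
where the equality holds because $L'<D^X$. Now \eqref{eq:chain} gives $\Rfb(E)\ge\sum_y\pi_yJ_y(E)$.

\textit{The scheme.} Let $n_0=\lceil n^{3/4}\rceil$. For $n_0\le t<n$, put $\delta_{y,t}=nL_y(\frac{t+1}n)-nL_y(\frac tn)$, and choose an encoder $K_{y,t}$ with
\[
D_y(K_{y,t})\ge\delta_{y,t},\qquad I_y(K_{y,t})\le r_y(\delta_{y,t})+1/n .
\]
If $t\ge n_0$ and $S_t^y\ge nL_y(t/n)$ for some $y$, sample $t+1$ is \emph{compressed} by $K_{y,t}$. Otherwise $U_{t+1}=X_{t+1}$. At most one $y$ qualifies, since $S_t^0=-S_t^1$ and $L_y>0$ on $(0,1]$.

\textit{Error probability.} We have $P_e\le\sum_{u^n}\min_y\PP_y(u^n)$. The transcripts with no compressed sample contribute at most $e^{-nC_X}$, by the Chernoff bound. Consider the transcripts whose last compressed sample is number $t+1$, encoded by $K_{y,t}$. Let $s=s_y(t/n)$, and bound the minimum by $\PP_y(u^n)^{1-s}\PP_{\bar y}(u^n)^s$. This product splits into three factors.
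\begin{itemize}
\item The factor of $u^t$ is $\PP_y(u^t)e^{-sS_t^y}\le\PP_y(u^t)e^{-snL_y(t/n)}$.
\item The factor of $u_{t+1}$ sums to at most $1$.
\item The factor of the remaining, uncompressed, samples sums to at most $e^{-(n-t-1)\Lambda_y(s)}$.
\end{itemize}
By \eqref{eq:L}, $snL_y(t/n)+(n-t)\Lambda_y(s)=nE$, so these transcripts contribute at most $e^{C_X-nE}$. There are at most $2n$ pairs $(y,t)$, which proves the bound on $P_e$.

\textit{Rate.} Fix $y$, and let $\eta=D_y^X-C_X/s_y^*>0$. By \eqref{eq:drift}, $M_t=S_t^y-\sum_{i\le t}D_y(K_i)$ is a $\PP_y$-martingale with $\E_yM_n^2\le n\gamma^2$. By Kolmogorov's inequality, the event $\mathcal G=\{\max_t|M_t|\le\eta n_0\}$ has $\PP_y(\mathcal G^c)\le n\gamma^2/(\eta n_0)^2\to0$.

We claim that on $\mathcal G$ every sample after the first $n_0$ is compressed by the encoder for $y$. Suppose that this holds up to a time $t\ge n_0$. Since $nL_y(n_0/n)\le n_0C_X/s_y^*$,
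\[
\sum_{i\le t}D_y(K_i)\ge n_0D_y^X+nL_y(t/n)-nL_y(n_0/n)\ge nL_y(t/n)+\eta n_0 .
\]
Thus $S_t^y\ge nL_y(t/n)$ on $\mathcal G$, and the claim follows by induction. Every encoder has $I_y(K)\le\log|\X|$, so
\[
\sum_t\E_yI_y(K_t)\le\big(n_0+n\PP_y(\mathcal G^c)\big)\log|\X|+1+\sum_{t=n_0}^{n-1}r_y(\delta_{y,t})\le nJ_y(E)+o(n).
\]
The last step is Jensen's inequality on each interval $[\frac tn,\frac{t+1}n]$. By \eqref{eq:chain}, the proof is complete.
\end{proof}

\begin{corollary}[Feedback restores concavity]\label{cor:concave}
The function $\Rfb$ is convex on $[0,C_X]$, and $\Cfb$ is concave on $[0,\infty)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:boundary}(iii), the inner integral in \eqref{eq:Jnu} is, for each $\zeta$, a convex function of $E$ that extends by the value $0=\Rfb(0)$ at $E=0$. Hence $\Rfb$ is convex. The set $\{(R,E):\Rfb(E)\le R\}$ is then convex, and $\Cfb$ is its upper boundary.
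\end{proof}

\section{How Low Can the Saturation Rate Be?}\label{sec:sat}

In this section $E=C_X$, so that $\sigma_y=s_y^*$, and we write $J_y=J_y(C_X)$.

\begin{theorem}[Universal saturation rate]\label{thm:universal}
For every source and every prior,
\[
\Rsat\le\frac12\sum_y\pi_y\,s_y^*\log\frac1{s_y^*}\le\frac1{2e},
\qquad\text{and}\qquad
\Cfb(R)\ge C_X\min\{1,2eR\}.
\]
For equal priors, $\Rsat\le\frac14\log2$, which is a quarter of a bit.
\end{theorem}

\begin{proof}
Fix $y$. The slope $L'$ lies in $[0,C_X/s^*]$ and has integral $C_X$. Since $r$ is convex and $r(0)=0$, it lies below its chord on this interval. As $C_X/s^*=d(s^*)$, Theorem~\ref{thm:renyi} gives
\begin{equation}\label{eq:chord}
J_y\le s^*\,r(C_X/s^*)\le\tfrac12s^*\log\tfrac1{s^*}.
\end{equation}
Apply Theorem~\ref{thm:exact} and $s\log\frac1s\le\frac1e$. For equal priors, the bound is a quarter of the entropy of $(s_0^*,s_1^*)$. The inequality for $\Cfb$ follows from Corollary~\ref{cor:concave}.
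\end{proof}

\begin{remark}[The gain in exponent is unbounded]
Take equal priors, $P_0=(1-a,a)$ and $P_1=(a,1-a)$. The proof of Example~3.7 in \cite{TH} shows that $C(R)\le-\log\big(2(\log2-R)^2\big)$ for $R<\log 2$, whatever the value of $a$. Thus $C(\frac14\log2)<0.62$, while $\Cfb(\frac14\log2)=C_X\to\infty$ as $a\to0$.
\end{remark}

The chord in \eqref{eq:chord} loses a little. For symmetric sources we can remove this loss entirely.

\begin{theorem}[Sharp constant for symmetric sources]\label{thm:sharp}
For every prior, the supremum of $\Rsat$ over all symmetric sources is $R^\star=(8\log2-3)/16$.
\end{theorem}

\begin{proof}
\textit{Lower bound.} Consider Example~\ref{ex:gauss}, for which $s^*=\frac12$. By \eqref{eq:gaussL}, $L(\tau)/(2\epsilon^2)\to v\,\ell(\tau)$, where
\[
\ell(\tau)=\min_{1/2\le s\le1}\Big(\frac1{4s}-(1-\tau)(1-s)\Big)=
\begin{cases}\sqrt{1-\tau}-(1-\tau),&\tau\le3/4,\\1/4,&\tau\ge3/4.\end{cases}
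\]
These functions are concave, so their derivatives converge almost everywhere along any sequence $\epsilon\to0$. By \eqref{eq:gaussr} and Fatou's lemma, $\liminf J_y\ge-\frac12\int_0^1\log(1-v\ell'(\tau))\,\dd\tau$ for both $y$. As $v\to1$, this tends to
\[
\frac12\int_0^{3/4}\log\big(2\sqrt{1-\tau}\big)\,\dd\tau=\frac1{16}\int_1^4\log u\,\dd u=R^\star .
\]

\textit{Upper bound.} Fix a symmetric source and a hypothesis $y$, and write $C=C_X$. We show that $J_y\le R^\star$. If $r(2C)\le2R^\star$, this follows from \eqref{eq:chord} with $s^*=\frac12$. So assume that
\begin{equation}\label{eq:assume}
r(2C)>2R^\star=\log2-\tfrac38 .
\end{equation}

\textit{Step 1: two consequences of symmetry.} Let $\xi=\frac12\log W$, and let $\tilde\E$ denote expectation under the law $e^C\sqrt{P_0P_1}$. With $\lambda=2s-1$, we have $e^{C-\Lambda(s)}=\tilde\E e^{\lambda\xi}$. By symmetry this equals $\tilde\E\cosh(\lambda\xi)$, and in particular $\tilde\E\cosh\xi=e^C$. Since $\cosh(\lambda\xi)-1\le\lambda^2(\cosh\xi-1)$ for $|\lambda|\le1$,
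\begin{equation}\label{eq:parabola}
\Lambda(s)\ge C-(e^C-1)(2s-1)^2 .
\end{equation}
Since $\cosh(\xi/2)=\sqrt{(1+\cosh\xi)/2}$, Jensen's inequality gives $\Lambda(\frac14)\ge C-\frac12\log\frac{1+e^C}2$. Hence
\begin{equation}\label{eq:gap}
\Delta:=d(\tfrac14)-d(\tfrac12)=4\Lambda(\tfrac14)-2C\ge2\log\frac2{1+e^{-C}}\ge\frac37\min\{1,2C\}.
\end{equation}
The last step holds because $2\log\frac2{1+e^{-C}}$ is increasing and concave in $C$, vanishes at $0$, and equals $0.438\ldots>\frac37$ at $C=\frac12$.

\textit{Step 2: a strict improvement of Theorem~\ref{thm:renyi}.} Apply Lemmas~\ref{lem:stable} and~\ref{lem:g} with $\delta=2C=d(\frac12)$ and $s=\frac14$. They give $r(2C)\le\log2-r'(2C)\Delta$. By \eqref{eq:assume} and \eqref{eq:gap},
\[
2r'(2C)\le\frac3{4\Delta}\le a:=\frac7{4\min\{1,2C\}} .
\]
For $s\in[\frac12,1]$, the slope $\beta=r'(d(s))$ is at most $r'(2C)$, so $\beta/s\le a$. The same two lemmas now give
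\begin{equation}\label{eq:improved}
r(d(s))\le\frac{3a}{6a+1}\log\frac1s,\qquad\tfrac12\le s\le1 .
\end{equation}
If $C\ge\frac12$, then $a=\frac74$ and $r(2C)\le\frac{21}{46}\log2<0.317$. This contradicts \eqref{eq:assume}, because $2R^\star>0.318$. Hence $C<\frac12$ and $a=7/(8C)$. Inserting \eqref{eq:improved} into \eqref{eq:exact} and using Lemma~\ref{lem:boundary}(ii), we get
\begin{equation}\label{eq:JF}
J_y\le\frac{F}{1+4C/21},\qquad\text{where}\quad F=\frac12\int_0^1\log\frac1{s(\tau)}\,\dd\tau .
\end{equation}

\textit{Step 3: bounding $F$.} By Lemma~\ref{lem:boundary}(i) and Fubini's theorem,
\[
2F=\int_{1/2}^1\Big(1-\frac C{A(s)}\Big)\frac{\dd s}s .
\]
Use $C/A\ge2u-u^2A/C$ with $u=1/(4s^2)$, substitute $A=-s^2d'$, and integrate by parts with $d(\frac12)=2C$ and $d(1)=0$:
\[
2F\le\log2-\frac34-\frac1{16C}\int_{1/2}^1\frac{d'(s)}{s^3}\,\dd s
=\log2+\frac14-\frac3{16C}\int_{1/2}^1\frac{\Lambda(s)}{s^5}\,\dd s .
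\]
For $C\le\frac12$ we have $e^C-1\le C+\frac35C^2$. Moreover, $\int_{1/2}^1s^{-5}\dd s=\frac{15}4$ and $\int_{1/2}^1(2s-1)^2s^{-5}\dd s=\frac5{12}$. By \eqref{eq:parabola}, the last integral in the display is at least $\frac{10}3C-\frac14C^2$. Therefore
\[
F\le R^\star+\frac3{128}\,C .
\]
Since $\frac3{128}<0.024<\frac4{21}R^\star$, inequality \eqref{eq:JF} gives $J_y\le R^\star$.
\end{proof}

Finally, we allow the samples to be revisited. Suppose that the holders of $X_1,\dots,X_n$ write on a common blackboard, in any order and over any finite number of rounds. The law of the transcript $T$ then factors as
\begin{equation}\label{eq:product}
\PP(T=\omega\,|\,X^n=x^n)=\prod_{i=1}^nf_i(\omega,x_i),\qquad f_i\ge0 .
\end{equation}
We call any channel of this form with finitely many outputs an \emph{interactive protocol}. Feedback schemes are a special case. The proof below uses the direct-sum argument of information complexity \cite{BJKS}.

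\begin{theorem}[Interactive protocols]\label{thm:interactive}
If the MAP errors of a sequence of interactive protocols attain an exponent $E\in(0,C_X]$, then
\[
\liminf_n\frac1nI(T;X^n)\ge\sum_y\pi_y\,r_y(E).
\]
Consequently, for every prior and every $R<\frac12\log\frac43$, there is a symmetric source for which no such sequence attains $C_X$ at rate $R$.
\end{theorem}

\begin{proof}
Fix $y$. Let $K_i$ be the channel from $X_i$ to $T$ under $\PP_y$, and let $W_i=P_{\bar y}(X_i)/P_y(X_i)$. By \eqref{eq:product}, $\PP_{\bar y}(\omega)/\PP_y(\omega)=\prod_i\E_y[W_i|T=\omega]$. By \eqref{eq:DK}, the relative entropy $\mathcal D$ from the law of $T$ under $y$ to its law under $\bar y$ is therefore $\sum_iD_y(K_i)$. Data processing through the MAP decision gives, for large $n$,
\[
\mathcal D\ge(1-P_e/\pi_y)\log(\pi_{\bar y}/P_e)-\log2\ge nE-o(n).
\]
The samples are independent given $Y$, and $r_y$ is convex, so
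\[
I(T;X^n|Y=y)\ge\sum_iI_y(K_i)\ge n\,r_y(\mathcal D/n).
\]
The first claim follows because $I(T;X^n)\ge I(T;X^n|Y)$, and $r_y$ is nondecreasing and continuous at $E<D_y^X$.

In Example~\ref{ex:gauss}, $C_X/(2\epsilon^2)\to v/4$, so $\liminf r_y(C_X)\ge-\frac12\log(1-v/4)$. Letting $v\to1$ proves the second claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The saturation rate $H(V)$ and the failure of concavity found in \cite{TH} both disappear once the encoders may see the earlier outputs and the information is counted on average. For finite sources with full support, the whole trade-off is then given by \eqref{eq:exact}. The full Chernoff exponent costs less than $0.27$ bits per sample, and at most a quarter of a bit for equal priors (Theorem~\ref{thm:universal}). The reason is that, on typical histories, the encoders only have to deliver a relative entropy equal to a R\'enyi divergence, and Theorem~\ref{thm:renyi} bounds the cost of doing so independently of the source.

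Little room remains. Symmetric sources need up to $R^\star\approx0.2295$ bits and never more (Theorem~\ref{thm:sharp}), and unrestricted interaction still needs about $0.2075$ bits in the worst case (Theorem~\ref{thm:interactive}). Whether $R^\star$ also bounds the saturation rate of every asymmetric source is left open.

\appendix

\section{Standard Facts}

\begin{fact}[Stable laws {\cite[Section~XIII.6]{Fel}}]\label{fact:stable}
For $s\in(0,1)$ and $c>0$, there is a probability measure $\mu$ on $(0,\infty)$ with $\int e^{-z\theta}\mu(\dd\theta)=e^{-cz^s}$ for all $z\ge0$.
\end{fact}

\begin{fact}[Binet's formula {\cite[Section~5.9]{DLMF}}]\label{fact:binet}
For $z>0$,
\[
\frac{\Gamma'(z)}{\Gamma(z)}=\log z-\frac1{2z}-\int_0^\infty\frac{2t\,\dd t}{(t^2+z^2)(e^{2\pi t}-1)} .
\]
Also, $\int_0^\infty\frac{2t\,\dd t}{e^{2\pi t}-1}=\frac1{12}$ and $\int_0^\infty\frac{2t^3\,\dd t}{e^{2\pi t}-1}=\frac1{120}$.
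\end{fact}

\begin{fact}[Finite partitions \cite{vEH}]\label{fact:partition}
The relative entropy between two probability measures is the supremum of the relative entropies between their restrictions to finite measurable partitions.
\end{fact}

\begin{fact}[Gaussian rate--distortion function {\cite[Theorem~10.3.2]{CT}}]\label{fact:gauss}
If $G$ is standard normal, then $\E\big(G-\E[G|U]\big)^2\ge e^{-2I(U;G)}$ for every $U$.
\end{fact}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:shape}}\label{app:shape}

The constant encoder gives $r(0)=0$, and the identity gives $r\le\log|\X|$. Monotonicity is clear. Choosing between two encoders at random, and including the choice in the output, averages both $I_y$ and $D_y$. Hence $r$ is convex. Being also nonnegative with $r(0)=0$, it is continuous on $[0,D^X)$.

Define $\nu$ by $\nu([0,\zeta])=r'(\zeta)$. For $\delta<D^X$, we get $r(\delta)=\int_0^\delta r'(\zeta)\,\dd\zeta=\int(\delta-\zeta)^+\nu(\dd\zeta)$. The inequality at $\delta=D^X$ follows by monotonicity.

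\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

If $\beta=0$ or $s=1$, then \eqref{eq:key} reads $r(\delta)\le\beta\delta$, which holds by convexity. So let $\beta>0$ and $s<1$. Since $\beta$ is a subgradient of $r$ at $\delta$, every encoder satisfies
\begin{equation}\label{eq:support}
I_y(K)-\beta D_y(K)\ge r(\delta)-\beta\delta .
\end{equation}
This extends to channels with output in $(0,\infty)$. Indeed, quantizing the output cannot increase $I_y$, and by Fact~\ref{fact:partition} it can be done with arbitrarily small loss in $D_y$. Identity \eqref{eq:DK} holds for such channels too.

Put $b=\beta/s$ and $m=\E_yW^s=e^{-\Lambda(s)}$. By Fact~\ref{fact:stable}, there is a law $\mu$ on $(0,\infty)$ with
\[
\int e^{-\beta w\theta}\mu(\dd\theta)=e^{-bw^s/m},\qquad w\ge0 .
\]
Writing $W(x)=P_{\bar y}(x)/P_y(x)$, we may therefore define a channel with output $\Theta$ by
\[
K(\dd\theta|x)=\exp\big(-\beta W(x)\theta+bW(x)^s/m\big)\,\mu(\dd\theta).
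\]
From $\theta^{-\beta}=\frac{\beta^\beta}{\Gamma(\beta)}\int_0^\infty w^{\beta-1}e^{-\beta w\theta}\dd w$ we obtain
\[
N:=\int\theta^{-\beta}\mu(\dd\theta)
=\frac{\beta^\beta}{\Gamma(\beta)}\int_0^\infty w^{\beta-1}e^{-bw^s/m}\dd w
=\frac{\beta^\beta\,\Gamma(1+b)}{\Gamma(1+\beta)\,b^b}\,m^b .
\]
Thus $Q(\dd\theta)=\theta^{-\beta}\mu(\dd\theta)/N$ is a probability measure. Both $\Theta$ and $\log\Theta$ are integrable under $K$, because of the exponential tilt and because $N<\infty$. Mutual information is at most the average divergence from any fixed output law, so
\[
I_y(K)\le\E_y\log\frac{\dd K(\cdot|X)}{\dd Q}(\Theta)
=\beta\,\E_y[\log\Theta+1-\Theta W]+b-\beta+\log N .
\]
Next, $\log\theta+1-\theta w\le-\log w$ for all $\theta,w>0$. Taking $w=\E_y[W|\Theta]$ and using \eqref{eq:DK} gives $\E_y[\log\Theta+1-\Theta W]\le D_y(K)$. Finally,
\[
b-\beta+\log N=g(b)-g(\beta)+b\log m=g(\beta/s)-g(\beta)-\beta d(s).
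\]
Hence $I_y(K)-\beta D_y(K)\le g(\beta/s)-g(\beta)-\beta d(s)$. Together with \eqref{eq:support}, this is \eqref{eq:key}.

\subsection{Proof of Lemma~\ref{lem:g}}\label{app:g}

The case $\beta=0$ is trivial. By Fact~\ref{fact:binet} and the substitution $t=zu$,
\[
zg'(z)=\frac12-z\int_0^\infty\frac{2t\,\dd t}{(t^2+z^2)(e^{2\pi t}-1)}
=\frac12-\int_0^\infty\frac{2zu}{e^{2\pi zu}-1}\,\frac{\dd u}{1+u^2}.
\]
The second form shows that $zg'(z)$ is increasing and less than $\frac12$. In the first form, use $(t^2+a^2)^{-1}\ge a^{-2}-t^2a^{-4}$. For $z\le a$ and $a\ge1$, this gives
\[
zg'(z)\le ag'(a)\le\frac12-\frac1{12a}+\frac1{120a^3}\le\frac12-\frac1{12a+2}=\frac{3a}{6a+1},
\]
where the last inequality is equivalent to $10a^2\ge6a+1$. Both claims follow on integrating against $\dd z/z$ over $[\beta,\beta/s]$.

\subsection{Proof of Example~\ref{ex:gauss}}\label{app:gauss}

The variable $Z$ is bounded and centered. The expansion
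\[
(1+x)^{1-s}(1-x)^s=1+(1-2s)x-2s(1-s)x^2+O(x^3)
\]
gives \eqref{eq:gaussL}.

Let $K$ be any encoder. Under the input law $P$, let $I$ be its mutual information and let $\hat Z=\E[Z|U]$. The output laws under $P_1$ and $P_0$ have densities $1\pm\epsilon\hat Z$ with respect to $PK$. As $\E\hat Z=0$ and $|\hat Z|\le\max|Z|$,
\[
D_y(K)=2\epsilon^2\,\E\hat Z^2+O(\epsilon^3),
\]
uniformly in $K$. The chain $G\leftrightarrow Z\leftrightarrow U$ is Markov and $Z=\E[G|Z]$, so $\hat Z=\E[G|U]$ and $I=I(U;G)$. Fact~\ref{fact:gauss} then gives $I\ge-\frac12\log(1-\E\hat Z^2)$.

Finally, $P_y\ge(1-\epsilon\max|Z|)P$ pointwise. Mutual information is nonnegative and concave in the input law, so $I_y(K)\ge(1-\epsilon\max|Z|)I$. These three estimates prove \eqref{eq:gaussr}.

\subsection{Proof of Lemma~\ref{lem:boundary}}\label{app:boundary}

(i) The function minimized in \eqref{eq:L} is $E/s-(1-\tau)d(s)$. Its derivative in $s$ is $\big((1-\tau)A(s)-E\big)/s^2$. Since $A$ increases strictly, this derivative changes sign at most once, from negative to positive. Both claims follow.

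(ii) As a minimum of affine functions of $\tau$, $L$ is concave, and $d(s(\tau))$ is a supergradient at $\tau$. It lies in $[0,d(s^*)]=[0,C_X/s^*]$. We have $L(0)=0$ because $\Lambda\le E$ on $[\sigma,1]$ with equality at $\sigma$. Clearly $L(1)=E$.

(iii) If $s<\sigma$, then $L'\le d(\sigma)<d(s)$, so the integral vanishes. So does the right-hand side, since $\Lambda>E$ on $[s^*,\sigma)$.

Let $s\ge\sigma$. Since $L'$ is nonincreasing and $L(0)=0$, the integral equals $\max_\tau(L(\tau)-\tau d(s))$. By \eqref{eq:L},
\[
L(\tau)-\tau d(s)\le E/s-d(s)=(E-\Lambda(s))/s .
\]
Equality holds at $\tau=1-E/A(s)$, where $s(\tau)=s$. This point lies in $[0,1]$ because $A(s)\ge C_X\ge E$.

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Fix $y$, $s\in[s^*,1]$ and $0<E'<E$. Since $A(s)\ge C_X\ge E$, the integer $m=\lfloor nE'/A(s)\rfloor$ is at most $n$. Put $t=n-m$ and $\kappa=\E_yS_t^y$. The variable $S_t^y+n\gamma$ takes values in $[0,2n\gamma]$, so Markov's inequality gives
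\begin{equation}\label{eq:markov}
\PP_y(S_t^y\le\kappa+1)\ge\frac1{2n\gamma+1}.
\end{equation}

The transcript $U^n$ can be simulated from $(U^t,X_{t+1},\dots,X_n)$ without knowing $Y$. Thus $P_e$ is at least the MAP error based on the latter. Let $\Sigma=\sum_{i>t}\log(P_y(X_i)/P_{\bar y}(X_i))$, which is independent of $S^y_t$ under $\PP_y$. By \eqref{eq:markov},
\[
P_e\ge\min(\pi_0,\pi_1)\,\E_y\min\{1,e^{-S_t^y-\Sigma}\}
\ge\frac{\min(\pi_0,\pi_1)}{2n\gamma+1}\,\E_y\min\{1,e^{-\kappa-1-\Sigma}\}.
\]

Now change the law of the last $m$ samples to $\tilde P=e^{\Lambda(s)}P_y^{1-s}P_{\bar y}^s$. The density of $P_y^{\otimes m}$ with respect to $\tilde P^{\otimes m}$ is $e^{s\Sigma-m\Lambda(s)}$. Under $\tilde P^{\otimes m}$, the sum $\Sigma$ has mean $m\Lambda'(s)$ and variance at most $n\gamma^2$, so it lies within $2\gamma\sqrt n$ of its mean with probability at least $\frac34$. Restricting the expectation to this event gives
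\[
-\log P_e\le mA(s)+\big(\kappa+m\Lambda'(s)\big)^++O(\sqrt n),
\]
where the implied constant depends only on $\gamma$ and the prior.

Since $mA(s)\le nE'$ and the schemes attain $E>E'$, the positive part is nonzero for all large $n$. That is,
\[
\kappa>-m\Lambda'(s)=m\big(A(s)/s-d(s)\big).
\]
By \eqref{eq:drift}, $\kappa=\sum_{i\le t}\E_yD_y(K_i)$. Hence
\[
\sum_{i=1}^n\E_y\big(D_y(K_i)-d(s)\big)^+\ge\kappa-t\,d(s)\ge\frac{mA(s)}s-n\,d(s).
\]
Divide by $n$, let $n\to\infty$, and then let $E'\uparrow E$. The lower limit is at least $(E-\Lambda(s))/s$, and it is also nonnegative.

\end{document}
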